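# What a Proper Concordance Index Can Measure under Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint concordance index was introduced to test whether a competing risks model both names a subject's event type and ranks that subject correctly. An index used for model selection should also be proper: no model should beat the true one. We show that the two aims are incompatible for the usual kind of index. Consider any analytic function of finitely many expected scores, each involving any number of subjects, their outcomes, their event-specific rankings and their predicted event types. Two models receive the same value from every proper index of this kind if and only if they have the same time-dependent ROC curves and accuracies. We then allow one subject's risk of one event to be compared with another subject's risk of a different event. Every proper index then depends only on the largest predicted risk in each set of event types and on whether that event occurs. This leads to a joint concordance that is proper and, among pairwise indices at one horizon, essentially unique.

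## I. Introduction

### A. Motivation

The concordance index for competing risks [2] treats each event type separately. Ahuja and van der Schaar [1] pointed out that these indices, even together with the accuracy, do not reveal whether the type and the ranking are right for the same subjects. They defined the joint concordance for this purpose and proved that it is not a function of the separate metrics. They proposed two uses.

1. **Model selection.** Prefer the model with the larger index.
2. **Variable importance.** Rank covariates by the effect of their removal on the index.

Both uses require the index to be proper. Otherwise it can reward a wrong model, or the removal of useful information.

Properness has mostly been studied one index at a time. The usual concordance is improper for risks at a fixed horizon, whereas the time-dependent AUC is proper [3]. Antolini's index is improper [4]. Gandy and Matcham [5] determined which risk scores make one particular concordance formula proper, and Byrne [6] characterized proper rank-sum scores for binary outcomes. Proper scores for competing risks exist [7], but they use the numerical values of the predictions. A recent benchmark measures discrimination one event type at a time [8]. These results leave open whether any concordance index can be both joint and proper.

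### B. Contributions

Our main result, Theorem 1, determines exactly which models can be told apart by proper indices that use the information used in [1]. It holds for any number of event types, horizons and subjects compared at once. The answer involves only separate, marginal metrics, so no such index is joint.

Theorem 2 treats indices that also compare risks across event types. Theorem 3 gives a proper joint concordance in this larger class and proves its uniqueness. We also give an estimator for censored data.

The proofs reduce an index to a scoring rule for one subject, study its jumps, and pass from true models to arbitrary ones by analytic continuation. Two ingredients have precedents. The form of a jump (Lemma 2) is familiar from the elicitation of finite-valued properties [9], [10]. Lemma 3 adapts the description of piecewise linear functions on graphical arrangements by cliques [11], and resembles the separability of scores for several quantiles [12]. We prove the versions that we need.

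## II. Existing Joint Concordance Index and its Limitations

### A. Definition

A subject has covariates $X$ and outcome $O=(T,D)$, with event time $T>0$ and event type $D\in[K]=\{1,\dots,K\}$, $K\ge2$. Fix horizons $0=t_0<t_1<\dots<t_L$. Risks are either cumulative incidences, in which case we put $s_l=0$ for all $l$, or discrete cause-specific hazards, in which case $s_l=t_{l-1}$.

For $v=(l,k)\in V=[L]\times[K]$ and an outcome law $\nu$, let

$$a_v(O)=1\{s_l<T\le t_l,\ D=k\},\qquad b_l(O)=1\{T>s_l\},\qquad \rho_v(\nu)=\frac{\nu(a_v)}{\nu(b_l)},$$

where $\nu(f)=\int f\,d\nu$. The setting of [1] is $L=1$. In that case we drop $l$ and write $t=t_1$ and $p=\Pr(T\le t)$.

The *status* of a subject records which of the events $\{t_{l-1}<T\le t_l,\ D=k\}$ and $\{T>t_L\}$ occurs. An outcome law is *positive* if every status has positive probability. A *population* is a law of $(X,O)$ whose conditional outcome laws $\nu_X$ are positive.

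A *model* reports $Z=M(X)\in\mathbb R^V$. The *true model* reports $\rho(\nu_X)$. A model is *calibrated* if the law of $O$ given $Z$ has risk vector $Z$.

Let $\mathcal Z$ be the set of vectors whose $K$ coordinates at each horizon are distinct. We consider *tie-free* models: every $Z_v$ has a continuous law and $Z\in\mathcal Z$ almost surely. Our results therefore do not depend on a convention for ties.

The predicted type at horizon $l$ is $c_l(Z)=\arg\max_k Z_{lk}$. For nonempty $S\subseteq[K]$, define the *top risk* and the *hit indicator*

$$R_{lS}=\max_{k\in S}Z_{lk},\qquad H_{lS}=a_{lk}(O)\ \text{ for } k=\arg\max_{k'\in S}Z_{lk'} .$$

The accuracy is $\mathcal A_l=E[H_{l[K]}]/\Pr(s_l<T\le t_l)$. The curve $\mathrm{ROC}_v$ is the ROC curve of $Z_v$ for the outcome $a_v$ among subjects with $b_l=1$.

For $L=1$ and independent subjects $i,j$, the index of [1] is

$$\mathcal{JC}(t)=\Pr\big(Z_{iD_i}>Z_{jD_i},\ c(Z_i)=D_i\ \big|\ T_i\le t,\ (T_i<T_j\text{ or }D_i\ne D_j)\big).\tag{1}$$

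Dropping the requirement $c(Z_i)=D_i$ and conditioning also on $D_i=k$ gives the event-specific concordance $\mathcal C(t,k)$.

An index is *proper* if, in every population whose true model is tie-free, no tie-free model has a larger index than the true model.

### B. Limitations of the existing joint concordance index

Let $K=2$. As computed in [1], the model $Z=(\xi,1-\xi)$, with $\xi$ independent uniform noise, has $\mathcal{JC}(t)=3/8$. The true model can do worse.

**Proposition 1. Joint concordance vs. the true model.**

(a) *Suppose the cause-specific hazards are $q\lambda(s|X)$ and $(1-q)\lambda(s|X)$, with $1/2<q<1$. Then the true model has $\mathcal{JC}(t)\le q\,\mathcal C(t,1)$.*

(b) *Let $X^{(1)},X^{(2)}$ be independent and uniform on $(-1,1)$, and let the two hazards be $\exp(\varepsilon X^{(1)}\pm\varepsilon^2X^{(2)})$. As $\varepsilon\downarrow0$, the joint concordance of the true model tends to $1/4$. That of the true risks given $X^{(2)}$ alone tends to $3/8$.*

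By (a), noise beats the true model when $q=0.55$ and $\mathcal C(t,1)\le0.68$. By (b), deleting the stronger covariate of a cause-specific Cox model can raise the index by about half its value. All proofs are in the Appendix.

## III. Proper Joint Concordance

### A. Naive solution

One might try to repair (1) by changing the comparable pairs, adding weights, comparing more subjects, combining horizons or changing the normalization. The following class accommodates these changes.

The *event-wise pattern* $\sigma(Z_1,\dots,Z_m)$ of $m$ subjects records their order in each coordinate $v$, together with all predicted types $c_l(Z_i)$. An *event-wise index* is

$$I=\Phi(\theta),\qquad \theta=E\,h\big(\sigma(Z_1,\dots,Z_m),O_1,\dots,O_m\big)\in\mathbb R^r .\tag{2}$$

The subjects are independent, $m$ and $r$ are arbitrary, and $h$ is bounded and measurable. The function $\Phi$ is real analytic on an open set containing all possible values of $\theta$.

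The class contains (1), the accuracy, the event-specific concordances and AUCs, and Antolini's index for predictions on a time grid. It also contains ratios whose denominator depends on the model, such as the concordance conditional on a correct type in [1].

**Theorem 1. Proper event-wise indices are marginal.** *Consider two models on the same population, or on populations with the same outcome law.*

(a) *Every proper event-wise index gives them the same value if and only if they have the same curves $\mathrm{ROC}_v$ for all $v$ and the same accuracies $\mathcal A_l$ for all $l$. In particular, every proper event-wise index has the form*

$$I=G\big(\text{law of }O,\ (\mathrm{ROC}_v)_v,\ (\mathcal A_l)_l\big).$$

(b) *Let $I$ be proper and of the form (2), with $\Phi$ only continuously differentiable. Suppose both models are calibrated, have the same accuracies, and have the same law of each $Z_{lk}$ given $T>s_l$. Then $I$ gives them the same value.*

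Thus a proper event-wise index learns nothing, beyond these marginal summaries, about whether the well-ranked subjects are also the correctly classified ones. The same holds for agreement across event types or horizons. For $L=1$, no such index can reward a model for ordering the event times within $(0,t]$. This extends the objection of [3] from one index to the whole class.

Some restriction on the index is necessary. Take $K=2$ and $L=1$. The mutual information between the status and the pair of percentile ranks of $Z$ is proper, because the true ranks determine the true risks. Let $Z$ have conditional density $1+\varepsilon(z_1-\frac12)(z_2-\frac12)f(O)$ on $(0,1)^2$, where $f$ is a nonzero centered function of the status. The ROC curves and accuracy do not depend on $\varepsilon$, but the mutual information does.

### B. Comparisons across event types

An event-wise index never compares one subject's risk of stroke with another subject's risk of heart disease. We now permit such comparisons. A *cross-event index* has the form (2), where $\sigma$ records the order of all $mK$ predicted risks at each horizon.

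**Theorem 2. Proper cross-event indices.** *Suppose two models have the same outcome law and, for each $l$ and each nonempty $S\subseteq[K]$ separately, the same law of $(R_{lS},H_{lS})$ given $T>s_l$. Then every proper cross-event index gives them the same value.*

For two event types, the only available joint information is therefore the law of the larger risk together with the indicator that the predicted event occurs.

### C. Definition

For two independent subjects, let $(\hat\imath_l,\hat k_l)$ be the subject and event type of the largest of their $2K$ predicted risks at horizon $l$. Define

$$N^*=\sum_l\Pr\big(T_1>s_l,\ T_2>s_l,\ a_{l\hat k_l}(O_{\hat\imath_l})=1\big),\qquad \mathcal{JC}^*=\frac{N^*}{\sum_l\Pr(s_l<\min(T_1,T_2)\le t_l)} .\tag{3}$$

For $L=1$ this is

$$\mathcal{JC}^*(t)=\frac{2}{2-p}\,\Pr\Big(Z_{iD_i}>\max_k Z_{jk},\ c(Z_i)=D_i\ \Big|\ T_i\le t\Big).$$

In contrast to (1), subject $i$ must exceed every risk of subject $j$, and the outcome of $j$ does not affect comparability.

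On the hazard scale, (3) evaluates timing as well as type. Given that the pair has an event by $t_L$, it is the probability that the largest predicted hazard in the period of the first event names a subject and an event type that occur in that period.

For $L=1$, the numerator has a known counterpart in selective classification. It equals $1-2\,\mathrm{AUGRC}$, where AUGRC is the area under the generalized risk-coverage curve of Traub et al. [13], with the top risk as confidence score and event-free subjects counted as errors. Our contribution concerning this quantity is the characterization below.

### D. Relationship with the existing metrics and interpretation

**Theorem 3. Properness, jointness and uniqueness.**

(a) *$\mathcal{JC}^*$ is proper. The amount by which a model's $N^*$ falls short of that of the true model is*

$$\sum_l E\Big[\nu_{X_1}(b_l)\,\nu_{X_2}(b_l)\Big(\max_{i,k}\rho_{lk}(\nu_{X_i})-\rho_{l\hat k_l}(\nu_{X_{\hat\imath_l}})\Big)\Big].\tag{4}$$

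(b) *For $K=2$ and $L=1$, there are two calibrated models with the same outcome law, the same laws of $(Z_k,a_k)$ and the same accuracy, but different values of $\mathcal{JC}^*$.*

(c) *Let $L=1$. Consider an index $E\,h(\sigma,O_1,O_2)/d$, where $\sigma$ is the order of all $2K$ risks, $h$ is bounded and measurable, and $d>0$ depends only on the outcome law. Suppose $h=0$ unless at least one subject has its predicted event by $t$. If the index is proper, then*

$$E\,h=\beta N^*+E\,h_0(\tau_1,\tau_2,O_1,O_2)$$

*for a constant $\beta\ge0$ and a function $h_0$. Here $\tau_i$ is the order of subject $i$'s own $K$ risks.*

The condition on $h$ in (c) expresses the design principle of (1): credit requires a correctly predicted type. The remainder $h_0$ never ranks one subject against the other. Up to scale and such terms, $\mathcal{JC}^*$ is the only proper pairwise index that follows this principle.

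### E. Estimator of the proper joint concordance

Let $L=1$, fix the model, and write $R_i=\max_kZ_{ik}$. Suppose the censoring time $C$ is independent of $O$ given $X$, and that $G_C(s|X)=\Pr(C\ge s\mid X)\ge g>0$ for $s\le t$. As in [1], [2], we weight by an estimate of $G_C$:

$$W_i=\frac{1\{T_i\le\min(t,C_i)\}}{\hat G_C(T_i|X_i)},\qquad \hat p=\frac1n\sum_iW_i,\qquad \hat N=\frac{2}{n(n-1)}\sum_{i\ne j}W_i\,1\{D_i=c(Z_i),\ R_i>R_j\}.$$

**Proposition 2. Properties of the estimator.** *Let $\Delta=\sup_{s\le t,\,x}|1/\hat G_C(s|x)-1/G_C(s|x)|$. With probability at least $1-\delta$,*

$$\max\big(|\hat N-N^*|,\ |\hat p-p|\big)\le\Delta+\frac1g\sqrt{\frac{\log(4/\delta)}{n-1}} .$$

*If $\Delta\to0$ in probability, then $\hat N/(\hat p(2-\hat p))$ is consistent for $\mathcal{JC}^*(t)$.*

### F. Variable importance ranking

Compare the true risks given a set of covariates with the true risks given a subset of them. Apply Theorem 3(a) to the population with the larger set. It shows that removing covariates cannot increase $\mathcal{JC}^*$. By (4), the loss is zero exactly when the reduced model almost surely selects a maximal entry of the full model's risks for a pair, at each horizon. Using $\mathcal{JC}^*$ in the stepwise procedure of [1] therefore excludes the reversal in Proposition 1(b).

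## IV. Conclusion

Within the class (2), proper evaluation based on event-specific rankings and predicted types sees exactly the ROC curves and the accuracies. Comparing risks across event types makes proper joint evaluation possible, and for pairs at one horizon it leads to an essentially unique index. The characterizations concern population values at finitely many horizons. Like any rank-based measure, $\mathcal{JC}^*$ should be accompanied by a check of calibration.

## Appendix

### Proof of Proposition 1

(a) The type $D$ is independent of $(X,T)$, with probabilities $q_1=q$ and $q_2=1-q$. The probability that a pair is comparable and $D_i=k$ is $q_kp(1-q_kp/2)$. Since $q_1>q_2$, the share of comparable pairs with $D_i=1$ is at most $q$. The true model always predicts type 1, so $\mathcal{JC}(t)$ equals this share times $\mathcal C(t,1)$.

(b) The true risks are

$$\frac{e^{\pm\varepsilon^2X^{(2)}}}{2\cosh(\varepsilon^2X^{(2)})}\Big[1-\exp\big(-2t\,e^{\varepsilon X^{(1)}}\cosh(\varepsilon^2X^{(2)})\big)\Big].$$

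Both equal $\frac12(1-e^{-2t})+te^{-2t}\varepsilon X^{(1)}+O(\varepsilon^2)$. In the limit, subjects are ranked by $X^{(1)}$ and classified by the sign of $X^{(2)}$. The law of $(X,O)$ converges in total variation to one in which $X$ and $O$ are independent. Hence the index tends to $\frac12\cdot\frac12$.

Averaging over $X^{(1)}$ gives risks $\kappa_\varepsilon(1\pm\varepsilon^2X^{(2)})+O(\varepsilon^4)$, where $\kappa_\varepsilon$ has a positive limit. Their index tends to $\Pr(X_i^{(2)}>0,\ X_i^{(2)}>X_j^{(2)})=3/8$. ∎

### Preliminaries for Theorems 1 and 2

Fix a proper index $I=\Phi(\theta)$, either event-wise or cross-event. Lemmas 1–3 use only continuous differentiability of $\Phi$.

**Possible risks.** Let $\Omega=\{\rho(\nu):\nu\text{ positive}\}$. On the cumulative scale it is given by $0<z_{1k}<\dots<z_{Lk}$ and $\sum_kz_{Lk}<1$. On the hazard scale it is given by $z_{lk}>0$ and $\sum_kz_{lk}<1$. In both cases $\Omega$ is open and convex, and it contains a box $B=\prod_lJ_l^K$ with each $J_l$ an open interval.

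The status probabilities are continuous functions of the risks. For positive $\nu$ and $z\in\Omega$, let $\nu[z]$ be the law with risks $z$ obtained by reweighting the statuses of $\nu$. It depends continuously on $z$ in total variation.

**Admissible and finite laws.** A law $Q$ of $(Z,O)$ is *admissible* if $Z$ is tie-free and the laws of $O$ given $Z$ are positive. These are exactly the laws produced by tie-free models on populations. They form a convex set.

Call $Q$ *finite* if $Z$ takes finitely many values $z^1,\dots,z^n\in\mathcal Z$, with positive conditional outcome laws $\nu_1,\dots,\nu_n$. It is *generic* if, for each $l$, the $nK$ numbers $z^j_{lk}$ are distinct.

For finite $Q$, break ties using an independent uniform vector $\xi\in(0,1)^V$ for each subject. The resulting $\theta(Q)$ equals that of the tie-free model $Z+\kappa\xi$ for all small $\kappa>0$. Thus $I(Q)$ is defined.

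**First variation.** Let $\bar h$ be $h$ averaged over tie-breaking and over permutations of the subjects. Then $\theta(Q)=\int\bar h\,dQ^{\otimes m}$. Put

$$u_Q(z,o)=m\,\nabla\Phi(\theta(Q))\cdot\int\bar h\big((z,o),\cdot\big)\,dQ^{\otimes(m-1)} .$$

For $Q_s=(1-s)Q+sQ'$, with $Q,Q'$ both admissible or both finite,

$$\frac{d}{ds}I(Q_s)=\int u_{Q_s}\,d(Q'-Q).\tag{5}$$

**Lemma 1. Reduction to one subject.** *Let $Q$ be finite and calibrated. For every $z\in\mathcal Z$ and every positive $\nu$ with $\rho(\nu)\in\mathcal Z$,*

$$\nu\big(u_Q(\rho(\nu),\cdot)\big)\ge\nu\big(u_Q(z,\cdot)\big).$$

*Proof.* First we extend properness to populations with finitely many groups $x$, whose true and reported risks lie in $\mathcal Z$. Add $\xi$ to the covariates and give $(x,\xi)$ the outcome law $\nu_x[\rho(\nu_x)+\kappa\xi]$. The true model $\rho(\nu_x)+\kappa\xi$ scores at least as well as $M(x)+\kappa\xi$. For small $\kappa$, their patterns are the tie-broken patterns of $\rho(\nu_x)$ and $M(x)$. Letting $\kappa\downarrow0$ proves the extension.

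Now add a group of mass $\varepsilon$ and outcome law $\nu$ to the population $Q$. The extension gives

$$I\big((1-\varepsilon)Q+\varepsilon\,\delta_{\rho(\nu)}\otimes\nu\big)\ge I\big((1-\varepsilon)Q+\varepsilon\,\delta_z\otimes\nu\big).$$

The two sides agree at $\varepsilon=0$. Differentiate there using (5). ∎

**The arrangement of a generic law.** The *items* at horizon $l$ are of two kinds:

- An event type $k$ has value $z_{lk}$ and payoff $g_k=a_{lk}$.
- A threshold $\gamma=z^j_{lk'}$ has value $\gamma$ and payoff $g_\gamma=\gamma b_l$.

At the point $z=\rho(\nu)$, an item $x$ has value $\nu(g_x)/\nu(b_l)$.

Write $(x,y)$ for the hyperplane on which two items of the same horizon have equal values. The arrangement contains all hyperplanes $(k,k')$. In the cross-event case it contains all $(k,\gamma)$. In the event-wise case it contains $(k,\gamma)$ only when $\gamma=z^j_{lk}$ for some $j$.

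As a function of $z$, $u_Q$ is constant on each chamber. Faces of codimension one and two are called *facets* and *ridges*.

**Lemma 2. Form of a jump.** *Let $Q$ be generic and calibrated. Cross a facet of $(x,y)$ within $\Omega$, toward the side where $x$ is higher. Then $u_Q$ jumps by $\alpha(g_x-g_y)$ for some $\alpha\ge0$.*

*Proof.* Let $\delta(o)$ be the jump and $g=g_x-g_y$. The function $g$ takes both signs. Choose a positive $\nu$ with $\rho(\nu)$ in the relative interior of the facet, so that $\nu(g)=0$.

Let $\eta$ be a nonnegative, finitely supported measure. If $\eta(g)>0$, then for small $\varepsilon>0$ the normalization of $\nu+\varepsilon\eta$ has its risks in the adjacent chamber where $x$ is higher. Lemma 1 gives $\nu(\delta)+\varepsilon\eta(\delta)\ge0$. If $\eta(g)<0$, the inequality is reversed.

Letting $\varepsilon\downarrow0$ gives $\nu(\delta)=0$. Hence $\eta(g)>0$ implies $\eta(\delta)\ge0$, and $\eta(g)<0$ implies $\eta(\delta)\le0$. By approximation from both sides, $\eta(g)=0$ implies $\eta(\delta)=0$. Applying this to measures on at most two points gives $\delta=\alpha g$, and the first implication gives $\alpha\ge0$. ∎

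Call a function of $(z,o)$ *separable* if it has the form

$$u_0(o)+\sum_l\alpha_lH_{l[K]}+\sum_{l,S}\big[\phi_{lS}(R_{lS})H_{lS}+\chi_{lS}(R_{lS})\,b_l(o)\big]\tag{6}$$

with bounded measurable $u_0,\phi_{lS},\chi_{lS}$. Here $S$ ranges over singletons in the event-wise case, and over all nonempty sets in the cross-event case.

The *summary* $\Lambda(Q)$ consists of the outcome law, the accuracies, and the laws of $(R_{lS},H_{lS})$ given $b_l=1$ for these sets $S$. It determines the integral of every separable function.

**Lemma 3. Separability at calibrated laws.** *Let $Q$ be generic and calibrated. In the event-wise case, $u_Q$ is separable on $\Omega$ off the hyperplanes. In the cross-event case, the same holds on $B$ if all $z^j\in B$.*

*Proof.* Consider any function that is constant on chambers and has jumps $\alpha(g_x-g_y)$, with real coefficients $\alpha$. Its jumps around a ridge sum to zero. There are two kinds of ridge.

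A *double* ridge lies on exactly two hyperplanes. Their payoff differences are linearly independent, since otherwise the hyperplanes would coincide on $\Omega$. Summing the four jumps shows that neither hyperplane changes its coefficient across the ridge.

At a *triple* ridge, three items $x,y,w$ have equal values and all three hyperplanes belong to the arrangement. At most one item is a threshold. Let $d_{xy}$ be the coefficient of $(x,y)$ with $w$ below, minus its coefficient with $w$ above. Define $d_{yw}$ and $d_{xw}$ likewise. Summing the six jumps gives

$$d_{xy}(g_y-g_x)+d_{yw}(g_w-g_y)+d_{xw}(g_x-g_w)=0 .$$

The three payoffs are linearly independent, so

$$d_{xy}=d_{yw}=d_{xw}.\tag{7}$$

A coefficient is constant on any convex, relatively open part of a hyperplane that contains only double ridges. Indeed, a generic segment in that part passes between facets only through ridges.

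*Event-wise case.* Each threshold occurs in just one hyperplane, so no triple ridge involves a threshold. Each $(k,\gamma)$ therefore has a constant coefficient. Subtracting multiples of $1\{z_{lk}>\gamma\}(a_{lk}-\gamma b_l)$ removes these jumps.

Across $(k,k')$, there is a jump only where $k$ and $k'$ are the two highest types. This region is convex and contains only double ridges, so its coefficient is a constant $\alpha_{kk'}$. For $K\ge3$, apply (7) at a ridge where $k,k',k''$ are the three highest types. It gives $\alpha_{kk'}=\alpha_{k'k''}=\alpha_{kk''}$. Thus, for every $K\ge2$, these constants have a common value $\alpha_l$ at horizon $l$. Subtracting $\sum_l\alpha_lH_{l[K]}$ removes all remaining jumps and leaves a function of $o$ alone.

*Cross-event case.* Work at one horizon at a time. For a set $C$ of items containing at most one threshold, let $H_C$ be the payoff of its highest item. Each $H_C$ is separable. Its coefficient across $(x,y)$ is 1 if $x,y\in C$ and the rest of $C$ lies below them, and 0 otherwise.

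The coefficient of $u_Q$ across $(\gamma,k)$ depends only on the set $S$ of other types below $\gamma$. By Möbius inversion, write it as $\sum_{S'\subseteq S}\beta(\gamma,k;S')$. For $S$ containing neither $k$ nor $k'$, equation (7) reads

$$\sum_{S'\subseteq S}\beta(\gamma,k;S'\cup\{k'\})=\sum_{S'\subseteq S}\beta(\gamma,k';S'\cup\{k\}).$$

Inverting again, the two sums agree term by term. Hence $\beta(\gamma,k;S')$ depends only on $C=\{\gamma,k\}\cup S'$. Subtracting $\sum_C\beta_CH_C$ removes all jumps at thresholds.

For the remainder, (7) shows that the coefficient of $(k,k')$ does not change when the common value passes a threshold. It therefore depends only on the set $S$ of other types below. Write it as $\sum_{S'\subseteq S}\beta(k,k';S')$. The same inversion of (7) gives

$$\beta(k,k';S'\cup\{k''\})=\beta(k,k'';S'\cup\{k'\}).$$

Together with symmetry in $k,k'$, this shows that $\beta(k,k';S')$ depends only on $C=\{k,k'\}\cup S'$. Subtracting the corresponding $\sum_C\beta_CH_C$ removes the last jumps. ∎

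**Lemma 4. Passage to arbitrary models.** *Let $P,P'$ be admissible, with $\Lambda(P)=\Lambda(P')$. If $\Phi$ is analytic, then $I(P)=I(P')$. For an event-wise index and calibrated $P,P'$, continuous differentiability suffices.*

*Proof.* Suppose first that $\Phi$ is analytic.

*Step 1: $u_Q$ is separable off the hyperplanes for every generic $Q$.* Applying one increasing homeomorphism $\mathbb R\to J_l$ to all risks at horizon $l$ preserves all patterns. Choose such maps, denoted together by $\psi$. Let $Q_s$ have the same values $z^j$ and masses as $Q$, and outcome laws

$$\nu_j^s=(1-s)\,\nu_j[\psi(z^j)]+s\,\nu_j .$$

For small $s$, the vectors $\rho(\nu_j^s)$ lie in $B$, and their coordinates at each horizon are ordered like those of the $z^j$. So there is a map $\psi^s$ of the same kind with $\psi^s(z^j)=\rho(\nu^s_j)$ for all $j$. The image law $\psi^sQ_s$ is generic and calibrated, and

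$$u_{Q_s}(z,o)=u_{\psi^sQ_s}(\psi^s(z),o).$$

By Lemma 3, $u_{Q_s}$ is separable off the hyperplanes of $Q$ for all small $s$.

By its definition, $u_{Q_s}$ is a linear combination of finitely many fixed functions, with coefficients analytic in $s\in[0,1]$. The separable functions form a linear subspace. An analytic curve in a finite-dimensional space that lies in a subspace on an interval lies in it throughout. Taking $s=1$ proves the claim.

*Step 2: $\int u_Q\,d(P'-P)=0$ for every admissible $Q$.* Draw $Z^1,\dots,Z^n$ independently from the $Z$-marginal of $Q$. Let $Q_n$ give each of them mass $1/n$ and its conditional outcome law under $Q$. Almost surely $Q_n$ is generic. Its hyperplanes are null under $P$ and $P'$, so Step 1 gives $\int u_{Q_n}\,d(P'-P)=0$.

By the law of large numbers for bounded V-statistics, $\theta(Q_n)$ and $\int\bar h\,d(P'-P)\,dQ_n^{\otimes(m-1)}$ converge in probability to their values at $Q$. Terms with repeated indices contribute only $O(1/n)$. Continuity of $\nabla\Phi$ proves the claim.

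*Step 3.* Apply Step 2 and (5) along the segment from $P$ to $P'$.

For the last assertion, every law on that segment is calibrated, and so is every $Q_n$. Both $P$ and $P'$ put $Z$ in $\Omega$. Lemma 3 then replaces Step 1. ∎

### Proof of Theorem 1

Part (b) follows from Lemma 4, because a calibrated model satisfies $\Pr(a_v=1\mid Z,\ b_l=1)=Z_v$.

For (a), let $F_v$ be the distribution function of $Z_v$ given $b_l=1$, and put $U_v=F_v(Z_v)$. The function $F_v$ is a mixture of the case and control distribution functions, with weights fixed by the outcome law. Given the outcome law, the following three objects therefore determine one another: $\mathrm{ROC}_v$, the law of $U_v$ given $a_v=1$, and the law of $(U_v,a_v)$ given $b_l=1$.

**Only if.** The accuracy is proper, because its numerator is $E[\nu_X(b_l)\,\rho_{l\,c_l(Z)}(\nu_X)]$. For $r\ge1$, consider

$$I_{v,r}=E\Big[a_v(O_0)\prod_{j=1}^rb_l(O_j)\,1\{Z_{0v}>Z_{jv}\}\Big]=\Pr(b_l=1)^r\,E[a_vU_v^r].$$

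Let $\hat\imath$ be the subject with the largest $Z_{iv}$ among $0,\dots,r$. By symmetry,

$$(r+1)\,I_{v,r}=E\Big[\rho_v(\nu_{X_{\hat\imath}})\prod_{j=0}^r\nu_{X_j}(b_l)\Big].$$

The true model maximizes the integrand, so $I_{v,r}$ is proper. These indices give all moments of the bounded variable $U_v$ given $a_v=1$. They therefore determine $\mathrm{ROC}_v$.

**If.** Let $Q,Q'$ have the same outcome law $\pi$, ROC curves and accuracies. Replacing each $Z_v$ by $U_v$ could change the predicted types, so Lemma 4 does not apply directly. We first dilute the laws in a background population. After a common increasing transformation, assume that all risks under $Q$ and $Q'$ lie in $(0,1)$.

On $(1,2)^K$, let $f_k$ be the indicator that coordinate $k$ is largest, minus its $L^2$ projection onto sums of functions of one coordinate. Then $f_k$ is bounded and has conditional mean zero given any one coordinate. The indicator is not such a sum, so $\omega=\int f_k^2>0$. By symmetry, $\omega$ does not depend on $k$.

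For small $\eta\in\mathbb R^L$, define $P_\eta$ by drawing $O$ from $\pi$ and giving $Z$ the conditional density

$$\prod_l\big(1+\eta_lf_D(z_{l1},\dots,z_{lK})\big)\quad\text{on }(1,2)^V .$$

This law is admissible. Under it, each $Z_v$ is uniform and independent of $O$, and $\mathcal A_l=1/K+\omega\eta_l$.

Define $Q^{(v)}$ by drawing $(Z_v,O)$ from $Q$ and all other coordinates independently and uniformly from $(1,2)$. This law is admissible too. Since $K\ge2$, coordinate $v$ is never the largest at its horizon. The accuracies of $Q^{(v)}$ therefore depend only on $\pi$. Put

$$Q_\varepsilon=(1-\varepsilon)P_0+\varepsilon Q,\qquad \tilde Q_\varepsilon=(1-|V|\varepsilon)P_\eta+\varepsilon\sum_vQ^{(v)} .$$

Each pair $(Z_v,O)$ has the same law under both. For small $\varepsilon$, we can choose $\eta=O(\varepsilon)$ so that the accuracies also agree. Then $I(Q_\varepsilon)=I(\tilde Q_\varepsilon)$ by Lemma 4.

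Under $\tilde Q_\varepsilon$, replace $Z_v$ by $F_v(Z_v)$ whenever $Z_v<1$, and call the new law $\hat Q_\varepsilon$. By positivity, the law of $Z_v$ under $Q$ is absolutely continuous with respect to $F_v$. Hence $\hat Q_\varepsilon$ is admissible, and the order in each coordinate is almost surely unchanged. Predicted types are unchanged because each subject has at most one coordinate below 1. Thus $I(\tilde Q_\varepsilon)=I(\hat Q_\varepsilon)$.

Carry out the same construction for $Q'$. The laws $\hat Q_\varepsilon$ and $\hat Q'_\varepsilon$ have the same outcome law and accuracies. Under each of them, the law of $(Z_v,a_v)$ given $b_l=1$ is a mixture of the uniform background, with weight $1-\varepsilon$, and the law of $(U_v,a_v)$ given $b_l=1$, with weight $\varepsilon$. The ROC curves agree, so $\Lambda(\hat Q_\varepsilon)=\Lambda(\hat Q'_\varepsilon)$.

Lemma 4 now gives $I(Q_\varepsilon)=I(Q'_\varepsilon)$ for all small $\varepsilon$. Both sides are analytic on $[0,1]$, so they agree at $\varepsilon=1$. ∎

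### Proof of Theorem 2

The hypothesis for $S=[K]$ gives equal accuracies. The two models therefore have the same cross-event summary, and Lemma 4 applies. ∎

### Proof of Theorem 3

(a) Given $X_1,X_2$, the $l$-th event in $N^*$ has probability $\nu_{X_1}(b_l)\,\nu_{X_2}(b_l)\,\rho_{l\hat k_l}(\nu_{X_{\hat\imath_l}})$. This gives (4), which is nonnegative. The denominator in (3) does not depend on the model.

(b) Generate $U\in(0,1)^2$ by choosing one of the squares $(0,\frac12)^2$ and $(\frac12,1)^2$ with equal probability. Within the square, use a rescaled copy of either $(\xi,1-\xi)$ or $(\xi,\xi')$, where $\xi,\xi'$ are independent uniforms. Their maxima have means $3/4$ and $2/3$. Model A uses the first copy in the lower square and the second in the upper square. Model B does the reverse.

Put $Z=U/3$ and $\Pr(a_k=1\mid Z)=Z_k$, with a fixed outcome law within each status. Both models are calibrated, and both have uniform $U_k$. They thus share the outcome law, with $p=1/3$, and the laws of $(Z_k,a_k)$. Both have accuracy $E\max_kU_k=29/48$.

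By calibration,

$$N^*=E\max(R_1,R_2)=ER_1+\tfrac12E|R_1-R_2| .$$

Pairs from the same square make the same total contribution to $E|R_1-R_2|$ in both models. Pairs from different squares have probability $1/2$. For them, the mean of $|R_1-R_2|$ is $11/72$ in model A and $13/72$ in model B. So $N^*$ differs by $1/144$, and $\mathcal{JC}^*$ differs by $1/80$.

(c) The numerator $E\,h$ is itself a proper cross-event index. Symmetrize $h$, which preserves the hypothesis. Fix outcomes $o^0$ with $T>t$ and $o^k$ with $a_k=1$.

Let $\sigma,\sigma'$ differ by a swap of adjacent entries, at least one of which belongs to subject 1. Put $\delta=h(\sigma,\cdot,\cdot)-h(\sigma',\cdot,\cdot)$. Let $\mathcal N$ be the set of positive laws $\nu$ with $\rho(\nu)\in B$ ordered like subject 2's entries in $\sigma$. We apply Lemma 2 to the one-group law with risks $\rho(\nu)$ and outcome law $\nu\in\mathcal N$.

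Every segment of probability laws that starts in $\mathcal N$ stays there initially. An identity that is polynomial along segments therefore extends from $\mathcal N$ to all laws.

*Swaps within subject 1.* The jump in Lemma 2 vanishes at $o^0$. Hence $\nu(\delta(o^0,\cdot))=0$ for all $\nu$, and

$$\delta(o^0,\cdot)=0 .\tag{8}$$

*Swaps between subjects.* Suppose that in $\sigma$, entry $k$ of subject 1 lies just above entry $k'$ of subject 2. Lemma 2 gives

$$\nu(\delta(o,\cdot))=\alpha(\nu)\big(a_k(o)-\nu(a_{k'})\big),\qquad\alpha(\nu)\ge0 .$$

Subtracting the cases $o=o^k$ and $o=o^0$ gives $\alpha(\nu)=\nu(e)$, where $e=\delta(o^k,\cdot)-\delta(o^0,\cdot)$. With this substitution, the identity extends to all $\nu$.

At $o=o^0$, it shows that $\nu(e)\,\nu(a_{k'})$ is affine in $\nu$. Along the segment between two point masses, this forces

$$\big(e(o')-e(o'')\big)\big(a_{k'}(o')-a_{k'}(o'')\big)=0 .$$

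Thus $e$ is a constant $\alpha\ge0$, and

$$\delta(o_1,o_2)=\alpha\big(a_k(o_1)-a_{k'}(o_2)\big).\tag{9}$$

*Use of the hypothesis on $h$.* Such a swap leaves the predicted types $c_1,c_2$ unchanged. If $k\ne c_1$, both values of $h$ vanish at $(o^k,o^0)$, so $\alpha=0$. If $k'\ne c_2$, the same follows from $(o^0,o^{k'})$.

Consequently $h$ depends on $\sigma$ only through $\tau_1,\tau_2$ and the subject $\hat\imath$ holding the largest entry. Indeed, swaps with $\alpha=0$ can move all entries of $\hat\imath$ above those of the other subject. Write $H_i=a_{c_i}(o_i)$. By (9),

$$h(\tau_1,\tau_2,1;o_1,o_2)-h(\tau_1,\tau_2,2;o_1,o_2)=\alpha(\tau_1,\tau_2)\,(H_1-H_2).$$

Evaluate this at $(o^0,o^{c_2})$. Represent the two terms by orders in which subject 1's entries are all above, or all below, those of subject 2. By (8), neither term depends on $\tau_1$. So $\alpha$ does not depend on $\tau_1$, and by symmetry it does not depend on $\tau_2$. Call its value $\beta$.

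Then $h_0=h-\beta H_{\hat\imath}$ does not depend on $\hat\imath$, and $E\,H_{\hat\imath}=N^*$. ∎

### Proof of Proposition 2

Replacing $\hat G_C$ by $G_C$ changes each of $\hat N$ and $\hat p$ by at most $\Delta$. After this replacement, $E[W_i\mid X_i,O_i]=1\{T_i\le t\}$. Thus $\hat N$ and $\hat p$ are unbiased U-statistics of orders two and one, with symmetric kernels taking values in $[0,1/g]$.

By Hoeffding's inequality for U-statistics [14], each deviates from its mean by more than $x$ with probability at most $2\exp(-2\lfloor n/2\rfloor g^2x^2)$. Since $2\lfloor n/2\rfloor\ge n-1$, a union bound gives the inequality. Consistency follows because $p>0$. ∎
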